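# Last-iterate rates of the constant-step Popov method in 2-uniformly convex and uniformly smooth Banach spaces: a classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study Popov's extragradient method with a constant stepsize in a 2-uniformly convex and uniformly smooth Banach space $E$. We apply it to the simplest equilibrium problems, namely monotone Lipschitz equations. For admissible stepsizes, the residual tends to zero on each solvable problem. We prove that it does so uniformly, over problems with a given Lipschitz constant and with a solution and starting point in the unit ball, if and only if $E$ is finite dimensional or isometric to a Hilbert space. In every other such space, the worst-case residual after $N$ steps exceeds a positive constant independent of $N$. This lower bound holds for every constant stepsize, for cocoercive operators, and also for the Korpelevich and proximal point methods. A single non-Euclidean plane suffices, as in $\ell_p^2\oplus_2\ell_2$ with $1<p<2$, and no further regularity of the norm is needed.

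**Keywords** Equilibrium problem · Extragradient method · Last-iterate convergence · Characterization of Hilbert spaces

**Mathematics Subject Classification** 90C33 · 47J25 · 46C15

## 1 Introduction

This paper is about the speed of extragradient methods for equilibrium problems in a real Banach space $E$. For a nonempty closed convex set $C\subset E$ and a bifunction $f$ vanishing on the diagonal, the *equilibrium problem* [2] is:

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{EP}$$

Its basic instance is $C=E$ and $f(x,y)=\langle y-x,Ax\rangle$, where $A:E\to E^*$ is monotone and Lipschitz continuous. Then (EP) is the equation $Ax=0$. If $J$ denotes the normalized duality mapping, the proximal point method, Korpelevich's method [13, 17] and Popov's method [19] read

$$Jx_{n+1}=Jx_n-\lambda Ax_{n+1}, \tag{PPM}$$

$$Jy_n=Jx_n-\lambda Ax_n,\qquad Jx_{n+1}=Jx_n-\lambda Ay_n, \tag{EGM}$$

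$$Jy_n=Jx_n-\lambda Ay_{n-1},\qquad Jx_{n+1}=Jx_n-\lambda Ay_n. \tag{PM}$$

Hieu, Muu, Quy and Duong [10] developed (PM) for pseudomonotone bifunctions in 2-uniformly convex and uniformly smooth spaces. They measure progress by the residual at the current iterate, which in our case is

$$D(x_n)=\|x_n-J^{-1}(Jx_n-\lambda Ax_n)\|^2.$$

Their estimates bound $\sum_n D(x_n)$, and so give a rate for the best of the first $N$ iterates. They give no rate for $x_N$, the point that the algorithm returns.

In Hilbert spaces, this question is settled. The bound $\|Ax_N\|=O(N^{-1/2})$ goes back to Brézis and Lions [3] for (PPM). For extragradient methods, see [5, 8, 9].

Less is known in other geometries. Local rates under second-order conditions were obtained in [1]. On simplices, the entropic version of (PM) converges for smooth convex-concave problems [18]. However, Cai et al. [4] proved that it and several related methods have no uniform last-iterate rate (see also [14]). This is the closest earlier negative result. Its examples are finite dimensional and rely on equilibria near the boundary of the feasible set. By Theorem 3.1(b) below, nothing similar occurs in a fixed finite dimension in our setting.

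In this paper, we determine all spaces in the class considered in [10] where (PM), with an admissible constant stepsize, has a uniform last-iterate rate for monotone Lipschitz equations. They are exactly the Hilbert spaces and the finite dimensional spaces. In all remaining spaces of the class, there is no uniform rate, however slow. The distinction is isometric: changing the norm of $\ell_2$ on two coordinates can already destroy every rate.

The proof constructs an orbit that is arbitrarily slow in the distant past and then accelerates while losing almost none of its norm. A non-Euclidean plane acts as a nonlinear element that moves energy from a frequency $\beta$ to $2\beta$. This is the frequency doubling of circuit theory [15], and its repetition is in the spirit of the energy cascades in [6, 21]. The device of prescribing an orbit and then extending the operator by Kirszbraun's theorem comes from Genel and Lindenstrauss [7].

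Two difficulties are specific to our problem. First, there may be only one nonlinear element, so all stages of the cascade interact. We cancel these interactions using random frequencies and a positive Gram matrix. Second, $J^{-1}$ is only Lipschitz. We compensate for its roughness through the choice of sampling times.

Section 2 collects the tools. Section 3 states the results and proves their positive part. Section 4 extracts the nonlinear element, Sect. 5 constructs the accelerating curve, and Sect. 6 turns it into an orbit of the algorithm. Section 7 lists open questions.

## 2 Preliminaries

Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space. Thus $E^*$ is uniformly convex, and $J:E\to E^*$ is a bijection that is uniformly continuous on bounded sets. "Hilbert space" always means that the given norm comes from an inner product.

The Lyapunov functional is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. By [22], there is $\alpha\in(0,1]$ such that $\phi(x,y)\ge\alpha\|x-y\|^2$. Hence $J^{-1}$, which is the derivative of $\frac12\|\cdot\|^2$ on $E^*$, is $1/\alpha$-Lipschitz, and

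$$\|\xi+\eta\|^2+\|\xi-\eta\|^2\le 2\|\xi\|^2+2\alpha^{-1}\|\eta\|^2,\qquad \xi,\eta\in E^*. \tag{1}$$

**Definition 2.1** For $M>0$, an operator $A$ is *$M$-cocoercive* if $\langle x-y,Ax-Ay\rangle\ge M\|Ax-Ay\|^2$ on its domain.

Such an operator is monotone and $1/M$-Lipschitz. We use the following known results.

**Lemma 2.1** (Dvoretzky, Milman; see [16]) *Let $k\ge1$ and $\varepsilon>0$.*

- (a) *Every infinite dimensional Banach space has a subspace $(1+\varepsilon)$-isomorphic to $\ell_2^k$.*
- (b) *If $n$ is large enough, every 1-Lipschitz function on the unit sphere of $\ell_2^n$ has oscillation at most $\varepsilon$ on the unit sphere of some $k$-dimensional subspace.*

**Lemma 2.2** *An $M$-cocoercive map $B$ from a subset of a Hilbert space into that space has an $M$-cocoercive extension to the whole space.*

Indeed, $B$ is $M$-cocoercive exactly when $I-2MB$ is nonexpansive, so this is Kirszbraun's theorem [12].

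**Lemma 2.3**

- (a) (Hoeffding [11]) *The mean of $m$ independent random variables in $[-1,1]$ differs from its expectation by more than $\varepsilon$ with probability at most $2e^{-m\varepsilon^2/2}$.*
- (b) (Landau–Kolmogorov) *On $[-1,1]$ or $\mathbb R$, one has $\|g^{(k)}\|_\infty\le C_n\|g\|_\infty^{1-k/n}\|g\|_{C^n}^{k/n}$ for $0\le k\le n$.*
- (c) [20, Theorem 25.7] *If differentiable convex functions on $\mathbb R^n$ converge pointwise to a differentiable convex function, then their gradients converge pointwise.*

## 3 The modified extragradient algorithm and its worst-case residual

In this section, we state the main results. For the equation $Ax=0$, Algorithm 3.1 of [10] with a constant stepsize has the following form.

**Algorithm 3.1** [Popov's method with constant stepsize]

**Initialization:** Take $x_0\in E$ and $\lambda>0$. Set $y_{-1}=x_0$.

**Iterative Steps:** For $n\ge0$:

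**Step 1.** Compute $y_n=J^{-1}(Jx_n-\lambda Ay_{n-1})$.

**Step 2.** Compute $x_{n+1}=J^{-1}(Jx_n-\lambda Ay_n)$.

**Condition M.**

(M1) $A:E\to E^*$ is monotone and $L$-Lipschitz;

(M2) $\|x_0\|\le1$, and $A$ has a zero $x^*$ with $\|x^*\|\le1$.

For fixed $E$, $L$ and $\lambda$, define

$$\mathcal W_N=\sup\{\|Ax_N\|:(A,x_0)\text{ satisfies Condition M}\}.$$

**Theorem 3.1** *Let $E$ be 2-uniformly convex and uniformly smooth, and let $0<\lambda<(\sqrt2-1)\alpha/L$.*

- (a) *If $E$ is a Hilbert space, then $\mathcal W_N=O(N^{-1/2})$.*
- (b) *If $E$ is finite dimensional, then $\mathcal W_N\to0$.*
- (c) *In every other case, $\inf_{N\ge1}\mathcal W_N>0$.*

Part (a) is known [5, 9]. Part (c) follows from the next theorem, which is proved in Sects. 4–6.

**Theorem 3.2** *Let $E$ be an infinite dimensional, 2-uniformly convex and uniformly smooth Banach space that is not a Hilbert space, and let $\lambda,L>0$. There is $\varepsilon>0$ with the following property. For every $N\ge1$, there are a $1/L$-cocoercive operator $A:E\to E^*$ with $A0=0$ and a point $x_0$ with $\|x_0\|\le1$ such that Algorithm 3.1 gives*

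$$\|Ax_N\|\ge\varepsilon\qquad\text{and}\qquad Ay_{n-1}=Ax_n\quad(0\le n\le N).$$

*Moreover, $A=TBT^*$, where $T:\mathbb R^{N+4}\to E^*$ is linear and $B$ is cocoercive.*

**Remark 3.1** Since $Ay_{n-1}=Ax_n$, the points $x_0,\dots,x_N$ are also the iterates of (EGM) and of (PPM). The lower bound therefore holds for all three methods. It also holds for the adaptive Algorithm 4.2 of [10], initialized as above, whose stepsize stays constant when $L\le\mu/\lambda_0$. The factorization makes $A$ weak-to-norm continuous, so these examples satisfy Condition A of [10].

**Remark 3.2** We have $D(x)^{1/2}\le\lambda\alpha^{-1}\|Ax\|$. Conversely, when $x$ and $Ax$ are bounded, a small $D(x)$ forces a small $\|Ax\|$ by the uniform continuity of $J$. Thus Theorem 3.1 also holds with $D(x_N)^{1/2}$ in place of $\|Ax_N\|$.

**Proof of Theorem 3.1(a), (b)** For a zero $x^*$ of $A$, put $a_n=\phi(x^*,x_n)+\frac{\lambda L}{\alpha}\phi(x_n,y_{n-1})$. Inequality (12) of [10] gives

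$$a_{n+1}\le a_n-\Big(1-\frac{(1+\sqrt2)\lambda L}{\alpha}\Big)\big(\phi(x_{n+1},y_n)+\phi(y_n,x_n)\big). \tag{2}$$

Hence the iterates and the sum $\sum_n(\|x_{n+1}-y_n\|^2+\|y_n-x_n\|^2)$ are bounded uniformly under Condition M.

(a) We recall the potential argument of [5, 9]. Monotonicity at $x_n$ and $x_{n+1}$ yields

$$\|Ax_{n+1}\|^2-\|Ax_{n+1}-Ay_n\|^2\le\|Ax_n\|^2-\|Ax_n-Ay_n\|^2.$$

Since $\lambda L\le1/2$, we also have

$$2\|Ax_{n+1}-Ay_n\|^2\le\tfrac12\|Ay_n-Ay_{n-1}\|^2\le\|Ax_n-Ay_n\|^2+\|Ax_n-Ay_{n-1}\|^2.$$

Adding these shows that $\Phi_n=\|Ax_n\|^2+\|Ax_n-Ay_{n-1}\|^2$ is nonincreasing. Also, $\Phi_n$ is at most a constant times $\|x_n-y_{n-1}\|^2+\|y_n-x_n\|^2$. Therefore $(N+1)\Phi_N$ is uniformly bounded.

(b) Suppose that $\|A_kx^k_{N_k}\|\ge\varepsilon$ for some problems satisfying Condition M, with $N_k\to\infty$. Pass to a subsequence along which $A_k\to A$ locally uniformly, and $x^k_{N_k+n}\to\bar x_n$, $y^k_{N_k+n}\to\bar y_n$ for every $n\le0$. The limits satisfy (PM) for $A$, and the above sum is finite for them.

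Consequently, $\bar x_n-\bar y_n$, $\bar x_{n+1}-\bar y_n$ and $A\bar y_n$ tend to zero as $n\to-\infty$. A cluster point $\bar x$ of $\bar x_n$ as $n\to-\infty$ is thus a zero of $A$. Apply (2) with $x^*=\bar x$. The sequence $a_n$ is nonnegative, nonincreasing, and tends to zero along a subsequence with $n\to-\infty$. So $a_0=0$ and $\bar x_0=\bar x$. This contradicts $\|A\bar x_0\|\ge\varepsilon$. $\square$

## 4 A nonquadratic section of the dual norm

From now on, $E$ is infinite dimensional and not a Hilbert space. By the parallelogram law, $E^*$ contains a non-Euclidean plane $\Pi$. Give $\Pi$ an arbitrary inner product. Then $Y=\Pi\oplus\ell_2$ is a Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.

**Lemma 4.1** *There is an equivalent norm $\|\cdot\|_Y$ on $Y$ with the following properties.*

- (a) *$\|(\varphi,u)\|_Y$ depends only on $\varphi$ and $|u|$, and $\frac12\|\cdot\|_Y^2$ has a Lipschitz gradient $G$.*
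- (b) *There are uniformly bounded linear maps $T_k:\Pi\oplus\ell_2^k\to E^*$ such that $\|T_k\zeta\|\to\|\zeta\|_Y$ for every finitely supported $\zeta$.*

*Furthermore, there are $\varphi_0,\varphi_1\in\Pi$ with $|\varphi_1|=1$ such that the following hold, where $(\sigma,u)\in\mathbb R\oplus\ell_2$ is identified with $(\sigma\varphi_1,u)\in Y$.*

- (c) *There are locally Lipschitz functions $\vartheta>0$ and $\Gamma$ on $\mathbb R\times(0,\infty)$ such that, for $u\ne0$ and $p\in\mathbb R\oplus\ell_2$,*
$$\langle G(\varphi_0+(\sigma,u)),p\rangle=\vartheta(\sigma,|u|)\,\big\langle(\Gamma(\sigma,|u|),u),p\big\rangle. \tag{3}$$
- (d) *On some open interval $I$, there is a negative $C^1$ function $V$ that is not a polynomial of degree at most two, such that $|u|^2=-2V(\sigma)$ implies $\|\varphi_0+(\sigma,u)\|_Y=1$ and $\Gamma(\sigma,|u|)=V'(\sigma)$. In particular, $V'$ is locally Lipschitz.*

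**Proof** Fix $k$ and take an almost Euclidean subspace of $E^*$ of very large dimension. Apply Lemma 2.1(b) successively to the functions $z\mapsto\|\varphi+rz\|$, where $(\varphi,r)$ runs through a fine finite net of $\{\|\varphi\|\le1\}\times[0,1]$. We obtain a linear map $S_k:\ell_2^k\to E^*$ with $|z|\le\|S_kz\|\le(1+1/k)|z|$ and

$$\big|\,\|\varphi+S_kz\|-\|\varphi+|z|S_ke_1\|\,\big|\le k^{-1}\max\{\|\varphi\|,|z|\}.$$

Along a subsequence, $\|\varphi+rS_ke_1\|$ converges locally uniformly to a function $W(\varphi,r)$. Set $\|(\varphi,u)\|_Y=W(\varphi,|u|)$ and $T_k(\varphi,u)=\varphi+S_ku$, after relabelling and restricting the maps. This gives (b).

The seminorm $\|\cdot\|_Y$ is even in $u$, so it lies between $\max\{\|\varphi\|,|u|\}$ and $\|\varphi\|+|u|$. It inherits uniform convexity and inequality (1) from $E^*$. Inequality (1) gives the Lipschitz gradient in (a).

By rotation invariance, $G(\varphi,u)=(G_1,\vartheta u)$ for $u\neq0$, where $G_1$ and $\vartheta$ depend only on $(\varphi,|u|)$. Strict convexity gives $\vartheta>0$. Thus (c) holds for any $\varphi_0,\varphi_1$, with $\Gamma=\langle G_1,\varphi_1\rangle/\vartheta$.

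For $\|\varphi\|\le1$, define $\varrho(\varphi)\ge0$ by $W(\varphi,\varrho(\varphi))=1$. This function is continuous and even, and it vanishes exactly when $\|\varphi\|=1$. Suppose that $\varrho^2$ were a polynomial of degree at most two on every chord. Then all its third distributional derivatives would vanish, so $1-\varrho^2$ would be a quadratic form. That form would equal $\|\varphi\|^2$, contrary to the choice of $\Pi$.

Choose a chord $\varphi_0+I\varphi_1$ on which $\varrho^2$ is not such a polynomial, and put $V(\sigma)=-\frac12\varrho(\varphi_0+\sigma\varphi_1)^2$. The implicit function theorem gives (d). $\square$

The next lemma shows that $V$ couples the frequencies 1 and 2 at every small amplitude.

**Lemma 4.2** *There is $s_*\in I$ such that, for every small $c>0$, some function $w(\theta)=w_0+w_1\cos\theta+w_2\sin2\theta$ with $|w_0|,|w_1|,|w_2|\le c$ satisfies*

$$-\frac{w_1}{2\pi}\int_0^{2\pi}V'(s_*+w(\theta))\sin\theta\,d\theta\ge c^{3.04}.$$

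**Proof** Call a *bump* any probability density obtained by translating and dilating the density of a sum of 102 independent uniform variables on $[0,1]$. Bumps are of class $C^{100}$. Splitting each uniform variable into halves shows that every bump is a convex combination of bumps of half its width.

Since $V'''\ne0$ as a distribution, some bump $B_0$ supported in $I$ has $|\langle V''',B_0\rangle|=\kappa>0$. Hence there are bumps $B_k$ with nested supports, halving widths and $|\langle V''',B_k\rangle|\ge\kappa$. Let $s_*$ be the common point of their supports.

Given a small $c$, take $B_k$ of width in $(c/2,c]$ and put $\bar V(y)=\int V(s+y)B_k(s)\,ds$. Then $|\bar V'''(0)|\ge\kappa$. Since $V''$ is locally bounded, $\bar V^{(n)}=O(c^{2-n})$ near zero for $2\le n\le101$. For $|b|\le1$, define

$$h(b)=-\frac{b}{2\pi c}\int_0^{2\pi}\big[\bar V'(cb(\cos\theta+\sin2\theta))-\bar V'(0)\big]\sin\theta\,d\theta.$$

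Then $\|h\|_{C^{100}}=O(1)$ and $h'''(0)=-\frac32c\,\bar V'''(0)$. By Lemma 2.3(b), $\|h\|_\infty$ is at least a constant times $c^{100/97}$. So $c^2|h(b)|\ge c^{3.04}$ for some $b$.

Now $c^2h(b)$ is the $B_k$-average over $s$ of the expression in the lemma, with $w_0=s-s_*$ and $w_1=w_2=cb$. Some $s$ therefore gives the required absolute value. Changing the sign of $w_2$ changes the sign of the expression. $\square$

After shifting $\varphi_0$, we assume that $s_*=0$. Define $a>0$ by $3a^2=-2V(0)$.

## 5 An accelerating curve

In this section, we construct a smooth curve that accelerates from speed zero while being almost monotone. The construction depends on a large integer $j_0$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the objects of Sect. 4 and on $\lambda$. They do not depend on $j_0$ or on running variables. The symbol $o(Z)$ denotes a quantity bounded in absolute value by $\epsilon(j_0)Z$, where $\epsilon(j_0)\to0$ as $j_0\to\infty$.

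**Proposition 5.1** *For large $j_0$, there exist on $(-\infty,0]$ smooth real functions $\sigma,g$, a smooth curve $u$ in $\ell_2$, and positive locally Lipschitz functions $v,\gamma,Q$ with properties (P1)–(P6) below. We write*

$$c=v^{1/100},\qquad \xi=(\sigma,u),\qquad X=(g,u).$$

*For $s<t$, the functions $v$ and $c$ are evaluated at $t$, and*

$$\Delta Z=Z(t)-Z(s),\qquad d=\min\{1,v(t)(t-s)\},\qquad \Sigma=(\gamma(s)+\gamma(t))d^2.$$

(P1) *$v$ is nondecreasing, $v(0)=2^{-j_0}$ and $\dot v=o(v^2)$. Also $vc^{3.1}=o(\gamma)$, $\gamma=o(v)$, $|\dot\gamma|\l\!\!\!\lesssim v\gamma$ and $\int_{-\infty}^0\gamma=o(1)$.*

(P2) *$|\sigma^{(n)}|\lesssim v^nc$ for $0\le n\le3$, $|\dot g|\lesssim vc$, $|\dot u|\asymp v$, and $|u^{(n)}|\lesssim v^nc^{-3}$ for $n=2,3$.*

(P3) *$\langle\dot\xi,X\rangle=0$, $g=V'(\sigma)+O(c^{2.1})$ and $|u|^2=-2V(\sigma)+O(c^{2.1})$.*

(P4) *In a fixed orthogonal decomposition, $u=aU\oplus a\mathbf e\oplus\tilde u$, where $\mathbf e$ is a constant unit vector, $|U|=1$, and $1-\langle U(s),U(t)\rangle\gtrsim d^2$.*

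(P5) *$\langle\Delta\dot\xi,\Delta X\rangle=o(\Sigma)$.*

(P6) *$Q\asymp v^2$, $|\dot Q|\lesssim v^3$, and for $d<1$,*

$$\langle\dot\xi(t),\Delta X\rangle=(t-s)Q(t)+O(vd^2)+o(\gamma(t)c^{-2}d).$$

**Proof** We write $\partial=\partial_s+\partial_t$ and $\eta=t-s$. Complex Hilbert spaces are regarded as real ones through the real part of the inner product.

**Step 1: stages and pulses.** For $j\ge j_0$, put

$$v_j=2^{-j},\qquad c_j=v_j^{1/100},\qquad K_j=c_j^{-1.1},\qquad m_j=j^{10},\qquad \tau_j=c_j^{-3.06}/v_j.$$

Mollify $V$ at scale $c_j^{2.1}$, and add an affine function to restore its value and derivative at zero. Near zero, the resulting function $V_j$ satisfies

$$|V_j-V|+|V_j'-V'|\lesssim c_j^{2.1},\qquad |V_j^{(n)}|\lesssim c_j^{2.1(2-n)}\quad(n\ge2).$$

Let $w^j$ be given by Lemma 4.2 for $c=c_j$, and set $F_j=V_j'\circ w^j$. Then

$$\|F_j^{(n)}\|_\infty\lesssim c_jK_j^{n-1}\ \ (n\ge1),\qquad c_j^{3.05}\le P_j:=-\frac{w_1^j}{2\pi}\int_0^{2\pi}F_j(\theta)\sin\theta\,d\theta\lesssim c_j^2. \tag{4}$$

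Fix a smooth nondecreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define $\chi_j(\theta)=\chi(\theta)\chi(\ell_j-\theta)$, choosing $\ell_j$ so that

$$\|\chi_j\|_{L^2}^2=\frac{a^2}{2m_jP_j}. \tag{5}$$

Thus $\ell_j\ge c_j^{-1}$ and $m_j\ell_j\lesssim c_j^{-3.05}$.

*Stage $j$* consists of an interval $\mathcal I_j$ followed by an interval $\mathcal J_j$, both of length $\tau_j$. Stage $j+1$ immediately precedes stage $j$, and stage $j_0$ ends at time zero. Let $v$ be continuous, equal to $v_j$ on $\mathcal J_j$, and affine on $\mathcal I_j$.

Each $\mathcal J_j$ contains $m_j$ disjoint *pulses*. Pulse $i$ has a frequency $\beta_i\in[v_j,2v_j]$, chosen in Step 2, and a phase $\theta_i(t)=\beta_i(t-t_i)$. It occupies the interval where $0\le\theta_i\le\ell_j$. The pulses fit because $m_j\ell_j/v_j=o(\tau_j)$. The two parts where $\theta_i\in[0,1]$ or $\theta_i\in[\ell_j-1,\ell_j]$ are the *ramps* of the pulse.

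Set $\sigma=\chi_j(\theta_i)w^j(\theta_i)$ on pulse $i$, and $\sigma=0$ outside the pulses. On stage $j$, set $g=V_j'(\sigma)$. Finally, let

$$\gamma=v\max\{c^{3.06}|\log v|^{-3/2},\ c^{0.1}e^{-\operatorname{dist}}\},$$

where $\operatorname{dist}$ is the distance to the union of the ramps in the metric $v\,dt$. The integral of $\gamma$ over stage $j$ is $O(j^{-3/2}+m_jc_j^{0.1})$. All of (P1) follows.

**Step 2: frequencies.** Define

$$\Lambda_j(x)=\|\chi_j\|_{L^2}^{-2}\int\chi_j(y)\chi_j(y+x)\,dy,\qquad \mathsf h(x)=\max\{0,\cos x,\cos2x\}.$$

The frequencies can be chosen with the following two properties.

(F1) For each of the functions $Z(x)=\Lambda_j(x)\cos x$, $\Lambda_j(x)\cos2x$ and $\mathsf h(x)$, the pulses of stage $j$ satisfy

$$\Big|\frac1{m_j}\sum_iZ(\beta_i\eta)-\int_1^2Z(bv_j\eta)\,db\Big|\le j^{-4}\qquad\text{if }v_j|\eta|\le\ell_j.$$

(F2) For distinct pulses $i,i'$ in stages $j,j'$, for $k=1,2$, and for every integer $l\ne0$,

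$$|k\beta_i/\beta_{i'}-l|\ge\max\{j,j'\}^{-25}.$$

Indeed, choose the $\beta_i$ independently and uniformly. The functions $Z$ are $O(1)$-Lipschitz. Lemma 2.3(a), applied on a net of mesh $j^{-5}$ for $v_j\eta$, shows that (F1) fails at stage $j$ with probability at most $e^{O(j)-j^2/8}$. There are $O(n^{21})$ pairs of pulses with $\max\{j,j'\}=n$, and each violates (F2) with probability $O(n^{-25})$. The total failure probability is $o(1)$.

Put

$$\rho_j^{\rm in}(\eta)=\frac1{m_j}\sum_i\Lambda_j(\beta_i\eta)\cos\beta_i\eta,\qquad \rho_j^{\rm out}(\eta)=\frac1{m_j}\sum_i\Lambda_j(\beta_i\eta)\cos2\beta_i\eta.$$

For the first two functions $Z$, (F1) holds for all $\eta$, since both terms vanish when $v_j|\eta|>\ell_j$. As $|\Lambda_j'|\lesssim1/\ell_j$, integration by parts shows that deleting the factor $\Lambda_j$ changes the integrals in (F1) by $O(1/\ell_j)$. Hence $\rho_j^{\rm in}$ and $\rho_{j+1}^{\rm out}$ are both uniformly within $O(j^{-4})$ of $\int_1^2\cos(bv_j\eta)\,db$.

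Their difference is even, vanishes at zero, and has fourth derivative $O(v_j^4)$. By Lemma 2.3(b), its second derivative is $O(j^{-2}v_j^2)$. Thus

$$|\rho_j^{\rm in}(\eta)-\rho_{j+1}^{\rm out}(\eta)|\lesssim j^{-2}\min\{1,v_j^2\eta^2\}. \tag{6}$$

**Step 3: the component $U$.** For pulse $i$ of stage $j$, define a unit vector $U_i(t)\in L^2(\mathbb R;\mathbb C)$ by

$$U_i(t)(y)=\frac{\chi_j(\theta_i(t)+y)}{\|\chi_j\|_{L^2}}\cdot\begin{cases}e^{\mathrm i\theta_i(t)},&y>0,\\ e^{2\mathrm i\theta_i(t)},&y<0.\end{cases}$$

Let $U^j=m_j^{-1/2}\bigoplus_iU_i$ and $\rho_j(s,t)=\langle U^j(s),U^j(t)\rangle$. This kernel vanishes when $v_j\eta>\ell_j$. It equals $\rho_j^{\rm in}(\eta)$ if either time precedes $\mathcal J_j$, and $\rho_j^{\rm out}(\eta)$ if either time follows $\mathcal J_j$. Differentiation and (5) give $a^2\partial\rho_j=-M_j$, where

$$M_j(s,t)=2P_j\sum_i\beta_i\,\chi_j(\theta_i(s))\,\chi_j(\theta_i(t))\,(\cos\beta_i\eta-\cos2\beta_i\eta).$$

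Let $\psi_j(t)=\frac\pi2\chi((t-\min\mathcal I_j)/\tau_j)$. In the orthogonal sum over all stages, define

$$U=\cos\psi_j\,U^{j+1}\oplus\sin\psi_j\,U^j\qquad\text{on stage }j.$$

Then $U$ is smooth, $|U|=1$, and $|U^{(n)}|\lesssim v^n$ for $n\le3$. Write

$$a^2\partial\langle U(s),U(t)\rangle=-\sum_jM_j(s,t)+\mathcal E_1(s,t). \tag{7}$$

The error $\mathcal E_1$ vanishes unless one of the times lies in some $\mathcal I_j$ and $\eta\lesssim c_j^{0.01}\tau_j$. In that case,

$$a^{-2}\mathcal E_1=\partial[\sin\psi_j(s)\sin\psi_j(t)]\,(\rho_j^{\rm in}-\rho_{j+1}^{\rm out})+\partial[\cos(\psi_j(t)-\psi_j(s))]\,\rho_{j+1}^{\rm out}.$$

By (6), this is $O(j^{-2}d^2/\tau_j+\eta^2/\tau_j^3)=O(j^{-2}d^2/\tau_j)$. Since $\gamma\gtrsim j^{-3/2}/\tau_j$ on stage $j$, we obtain $\mathcal E_1=o(\Sigma)$.

We also have $\rho_j(s,t)\le m_j^{-1}\sum_i\mathsf h(\beta_i\eta)$. For $v_j\eta\le1$, use $1-\mathsf h(x)\gtrsim x^2$ on $[0,2]$. For $1\le v_j\eta\le\ell_j$, use (F1). For larger $\eta$, the kernel is zero. In all cases, $1-\rho_j\gtrsim\min\{1,v_j^2\eta^2\}$. The Cauchy–Schwarz inequality for the weights now gives the inequality in (P4). In particular, $|\dot U|\asymp v$.

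**Step 4: cancellation of nonresonant interactions.** Hats denote Fourier coefficients. For $\mu=(i,k)$ with $k=\pm1,\pm2$, and for $\nu=(i,l)$ with $l\ne0$, define

$$\sigma_\mu=\chi_j(\theta_i)\,\hat w^j(k)e^{\mathrm ik\theta_i},\quad \omega_\mu=k\beta_i,\qquad g_\nu=\chi_j(\theta_i)\,\hat F_j(l)e^{\mathrm il\theta_i},\quad \omega_\nu=l\beta_i,$$

where $j$ is the stage of pulse $i$. Add one index $\nu=0$, with $\omega_0=0$ and $g_0=g-\sum_{\nu\ne0}g_\nu$. The function $g_0$ is locally constant outside the ramps.

Call a pair $(\mu,\nu)$ *resonant* if $\mu=\nu$. Call it *remote* if $\mu$ belongs to stage $j$ and $\nu\ne0$ belongs to a stage $j'>2.1j$. Set $H_{\mu\nu}=0$ for these pairs, and $H_{\mu\nu}=-\omega_\mu/(\omega_\mu-\omega_\nu)$ otherwise.

We claim that some complex Hilbert space contains an orthogonal family $(\mathbf p_\mu)$ and an orthogonal family $(\mathbf r_\nu)$ with mutual complex inner products $H_{\mu\nu}$ and

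$$|\mathbf p_{(i,k)}|^2=c_j^{-3/2},\qquad |\mathbf r_{(i,l)}|^2=c_j^{0.2}K_j(1+l^4/K_j^4),\qquad |\mathbf r_0|^2=c_{j_0}.$$

The prescribed Gram matrix is positive semidefinite if

$$\sum_{\mu,\nu}\frac{H_{\mu\nu}^2}{|\mathbf p_\mu|^2|\mathbf r_\nu|^2}\le1. \tag{8}$$

The terms with $\nu=0$ sum to $o(1)$. Next, fix $\mu$ in stage $j$ and a pulse $i'$ in a stage $j'\le2.1j$. Put $n=\max\{j,j'\}$, $K=K_{j'}$ and $x=\omega_\mu/\beta_{i'}$.

The indices $l$ with $|x-l|\ge|x|/2$ have $|H_{\mu\nu}|\le2$. They contribute $O(c_j^{3/2}c_{j'}^{-0.2})=O(c_n^{1/2})$.

Other indices occur only if $|x|>2/3$, hence only if $j\le j'+2$. They satisfy $|l|\asymp|x|$. Using (F2) and $c_j\le(2|x|)^{0.01}c_{j'}$, we bound their contribution by a constant times

$$n^{50}c_{j'}^{1.3}\frac{|x|^{2.015}}{K(1+x^4/K^4)}\lesssim n^{50}c_{j'}^{1.3}K^{1.015}\lesssim n^{50}c_n^{0.18}.$$

Since $\sum_{n\ge j_0}n^{71}c_n^{0.18}=o(1)$, inequality (8) holds and the claim is proved.

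Define $q=q_1+q_2+g_0\mathbf r_0$, where $q_1=\sum_\mu\sigma_\mu\mathbf p_\mu$ and $q_2=\sum_{\nu\ne0}g_\nu\mathbf r_\nu$. Parseval's identity and (4) give $|q_1|\lesssim c^{1/4}$ and $|q_2|\lesssim c^{0.55}$, so $|q|=o(1)$. They also give, on stage $j$ and for $1\le n\le3$,

$$|q_1^{(n)}|\lesssim v^nc^{1/4},\qquad |q_2^{(n)}|\lesssim v^nc^{0.55}K_j^{n-1},\qquad |g_0^{(n)}|\lesssim v^ncK_j^{n-1}. \tag{9}$$

Split $\dot\sigma=\sigma^\circ+\sigma^\bullet$ and $\dot q=q^\circ+q^\bullet$, where

$$\sigma^\circ=\sum_\mu\mathrm i\omega_\mu\sigma_\mu,\qquad q^\circ=\sum_\mu\mathrm i\omega_\mu\sigma_\mu\mathbf p_\mu+\sum_\nu\mathrm i\omega_\nu g_\nu\mathbf r_\nu.$$

The remainders $\sigma^\bullet$ and $q^\bullet$ are supported in the ramps. We claim that

$$\langle q^\circ(s),q(t)\rangle+\langle q^\circ(t),q(s)\rangle+\sigma^\circ(s)g(t)+\sigma^\circ(t)g(s)=\sum_jM_j(s,t)+\mathcal E_2(s,t), \tag{10}$$

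with $\mathcal E_2=o(\Sigma)$.

Indeed, the terms within each orthogonal family cancel. What remains on the left is the real part of

$$\sum_{\mu,\nu}\mathrm i\big[\omega_\mu+(\omega_\mu-\omega_\nu)H_{\mu\nu}\big]\big(\sigma_\mu(s)\overline{g_\nu(t)}+\sigma_\mu(t)\overline{g_\nu(s)}\big).$$

Only resonant and remote pairs survive. The sum of $\mathrm ik\hat w^j(k)\overline{\hat F_j(k)}$ over $k=\pm1$ is $P_j$. The sum over $k=\pm2$ is $-P_j$, because $(w^j)'V_j'(w^j)$ has mean zero. So the resonant pairs give exactly $\sum_jM_j$. The remote pairs occur only when $d=1$, and they contribute $O(v(t)c(t)c(s))=O(vc^{3.1})=o(\Sigma)$. This proves (10).

**Step 5: assembly.** On stage $j$, set

$$z=(-2V_j(\sigma)-2a^2-|q|^2)^{1/2}=a+o(1),\qquad u=aU\oplus a\mathbf e\oplus q\oplus z.$$

This is a smooth curve in a separable Hilbert space, which we identify with $\ell_2$. It satisfies $|u|^2=-2V_j(\sigma)$, which gives (P3). Property (P4) was proved in Step 3. Property (P2) follows from Step 3, the bounds (9), and the formula for $z$.

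To prove (P5), put $Z=(g,q,z)$ and $Z^\bullet=(\sigma^\bullet,q^\bullet,\dot z)$. The right side of (10) is zero at $s=t$. Differentiating $z^2$ therefore gives $\langle Z^\bullet,Z\rangle=0$. In particular, $\dot z$, and hence $Z^\bullet$, is supported in the ramps. This identity and (9) yield

$$|Z^\bullet|+|\dot Z|\lesssim vc^{1/4},\qquad |\dot Z^\bullet|\lesssim v^2c^{-0.1}.$$

By (P3), (7) and (10),

$$\langle\Delta\dot\xi,\Delta X\rangle=-\mathcal E_1-\mathcal E_2+\langle\Delta Z^\bullet,\Delta Z\rangle.$$

The last term vanishes unless $s$ or $t$ lies in a ramp, where $\gamma\ge vc^{0.1}$. It is $O(vc^{0.15}d^2)$ if $d<1$, and $O(|Z^\bullet(s)|+|Z^\bullet(t)|)$ if $d=1$. Thus it is $o(\Sigma)$, and (P5) holds.

Finally, let $Q=a^2|\dot U|^2+|\dot q_1|^2$. Then $Q\asymp v^2$ and $|\dot Q|\lesssim v^3$. Suppose that $d<1$.

If $[s,t]$ meets a ramp, then $\gamma(t)\gtrsim vc^{0.1}$. In this case the trivial error bound $O(vd)$ proves (P6).

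Otherwise, $z$ and $g_0$ are constant on $[s,t]$. Inside one pulse, $|H_{(i,k),(i,l)}|\lesssim1/|l|$. Hence inner products between $\dot q_1$ and $\dot q_2$ at times in $[s,t]$ are $O(v^2c\sum_{l\ne0}|\hat F_j(l)|)=O(v^2c^2)$. With (9), this gives

$$\langle\dot\xi(t),\dot X(t')\rangle=Q(t)+O(v^2d+v^2c^{1.1}),\qquad s\le t'\le t.$$

Integrate over $t'$ and use $vc^{3.1}=o(\gamma)$ to obtain (P6). $\square$

## 6 From the curve to the iterates

The curve $X$ only approximates the direction of the gradient in (3). The difference is small in size but need not be small in Lipschitz norm. We correct this through the sampling times, and we use $\gamma$ as a damping rate to absorb the remaining errors.

**Proposition 6.1** *Let $M>0$. For large $j_0$, there is a sequence $(\zeta_n)_{n\le0}$ in $Y$ with $\|\zeta_n\|_Y=1+o(1)$ and the following properties. Put*

$$b_n=(\zeta_{n-1}-\zeta_n)/\lambda,\qquad \zeta_n'=\zeta_{n-1}-\lambda b_{n-1}.$$

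*Then $b_0\ne0$. Moreover, for $m\ne n$, $\zeta\in\{\zeta_n,\zeta_n'\}$ and $\tilde\zeta\in\{\zeta_m,\zeta_m'\}$,*

$$\langle b_n-b_m,G(\zeta)-G(\tilde\zeta)\rangle>M|b_n-b_m|^2,\qquad \langle b_n,G(\zeta)\rangle>M|b_n|^2. \tag{11}$$

**Proof** **Step 1: the recursion.** We define times $t_n$, corrections $\delta_n$ and amplitudes $R_n$ backwards from $t_0=0$, $\delta_0=0$, $R_0=1$. From here on, a subscript $n$ on $v$, $c$ or $\gamma$ means evaluation at $t_n$. Given $t_n,\delta_n,R_n$, put

$$\xi_n=(\sigma_n,u_n)=\xi(t_n)+\delta_n\mathbf e,\qquad \vartheta_n=\vartheta(\sigma_n,|u_n|),\qquad r_n=\Gamma(\sigma_n,|u_n|)-g(t_n),$$

$$X_n=(g(t_n)+r_n,u_n),\qquad \epsilon_n=-\frac{\ddot\sigma(t_n)\,r_n}{Q(t_n)},\qquad h_n=\frac{\lambda\vartheta_n(1+\epsilon_n)}{1+\lambda\gamma_n}.$$

Then set

$$t_{n-1}=t_n-h_n,\qquad R_{n-1}=(1+\lambda\gamma_n)R_n,\qquad \delta_{n-1}=\delta_n+h_n\kappa_n,$$

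where

$$\pi_n=\frac{\xi(t_n)-\xi(t_{n-1})}{h_n}-\dot\xi(t_n),\qquad \kappa_n=\frac{\langle\dot\xi(t_n)+\pi_n,X_n\rangle}{a+\delta_n}-v_n\delta_n.$$

As long as $|\delta_n|\le c_n^3$, properties (P2), (P3) and Lemma 4.1 give

$$|r_n|\lesssim c_n^{2.1},\qquad |\epsilon_n|\lesssim c_n^{3.1},\qquad h_n\asymp1,\qquad |\pi_n|\lesssim v_n^2c_n^{-3}. \tag{12}$$

Since $\langle\dot\xi(t_n),X_n\rangle=\dot\sigma(t_n)r_n$, there is a constant $C_1$ such that

$$|\delta_{n-1}|\le(1-h_nv_n)|\delta_n|+C_1h_nv_nc_n^{3.1}.$$

By (P1), $c_{n-1}^{3.1}\ge(1-h_nv_n/2)c_n^{3.1}$. Induction gives $|\delta_n|\le2C_1c_n^{3.1}\le c_n^3$.

So the recursion continues indefinitely, (12) holds for all $n$, and $|\kappa_n|\lesssim v_nc_n^{3.1}$. Also, $\sum_n\gamma_n\lesssim\int\gamma=o(1)$, and hence $R_n=1+o(1)$.

Define

$$\zeta_n=R_n(\varphi_0+\xi_n),\qquad S_n=R_n\vartheta_n,\qquad p_n=(1+\epsilon_n)(-\dot\xi(t_n)-\pi_n+\kappa_n\mathbf e).$$

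The definitions give

$$b_n=S_np_n+\gamma_n\zeta_n,\qquad E_n:=\langle p_n,X_n\rangle=-(1+\epsilon_n)v_n\delta_n(a+\delta_n). \tag{13}$$

In particular, $\|\zeta_n\|_Y=1+o(1)$ and $|b_n|\asymp v_n$.

**Step 2: differences.** Fix $m<n$ and use the notation of Proposition 5.1 with $s=t_m$ and $t=t_n$. For a sequence, write $[Z]=Z_n-Z_m$. We have $v\lesssim d$ and $vc^{3.1}d^2=o(\Sigma)$.

By (P3), the derivative of $|u|^2$ is $O(vc)$. From this and the recursion, we obtain successively

$$|[\delta]|\lesssim c^{3.1}d,\qquad \big|[\,|u|\,]\big|+|[\vartheta]|+|[r]|\lesssim cd,\qquad |[\epsilon]|\lesssim c^2d,\qquad [R]=o(d),$$

$$|[h]|+|[S]|+|[X]|\lesssim d,\quad |[\pi]|\lesssim v^2c^{-3}d,\quad |[\kappa]|\lesssim vd,\quad |[SE]|\lesssim vc^{3.1}d,\quad |[b]|\lesssim vc^{-3}d. \tag{14}$$

For $d=1$, these follow from the size bounds, since $v$ is nondecreasing. For $d<1$, the function $v$ varies by a factor $1+o(1)$ on $[s,t]$, and they follow from the derivative bounds. For $\pi$, use $\pi_n=-h_n\int_0^1(1-y)\ddot\xi(t_n-yh_n)\,dy$.

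**Step 3: the undamped part is negligible.** We show that $\langle[p],[X]\rangle=o(\Sigma)$. The $\mathbf e$-component of $[X]$ is $[\delta]$. So, by (14), the terms containing $\pi$ and $\kappa$ contribute $O(v^2c^{-3}d^2+vc^{3.1}d^2)=o(\Sigma)$. The negative of the remaining contribution is

$$(1+\epsilon_m)\langle\Delta\dot\xi,\Delta X\rangle+\epsilon_m\Delta\dot\sigma\,[r]+[\epsilon]\,\dot\sigma(t)\,[r]+\Theta,$$

where

$$\Theta=\Delta\dot\sigma\,[r]+[\epsilon]\,\langle\dot\xi(t),\Delta X\rangle.$$

The first term is $o(\Sigma)$ by (P5), and the next two are $O(vc^4d^2)$.

If $d=1$, then $\Theta=O(vc^{3.1})$ by (12). If $d<1$, then (P2) and (12) give

$$\Delta\dot\sigma\,[r]=(t-s)\ddot\sigma(t)[r]+O(vc^{3.1}d^2),\qquad [\epsilon]=-\frac{\ddot\sigma(t)}{Q(t)}[r]+O(c^{3.1}d).$$

Using (P6) and $|[\epsilon]|\lesssim\min\{c^{3.1},c^2d\}$, we get

$$[\epsilon]\,\langle\dot\xi(t),\Delta X\rangle=-(t-s)\ddot\sigma(t)[r]+o(\Sigma).$$

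The leading terms cancel, so $\Theta=o(\Sigma)$ in both cases.

By (3) and homogeneity, $\langle G(\zeta_n),p\rangle=S_n\langle X_n,p\rangle$ for $p\in\mathbb R\oplus\ell_2$. Therefore

$$\langle[Sp],[G(\zeta)]\rangle=S_nS_m\langle[p],[X]\rangle+[S]\,[SE]=o(\Sigma). \tag{15}$$

**Step 4: the damping dominates.** Let

$$\mathcal B(\zeta,\tilde\zeta)=\tfrac12\|\zeta\|_Y^2-\langle\zeta,G(\tilde\zeta)\rangle+\tfrac12\|\tilde\zeta\|_Y^2\ge0.$$

Then

$$\langle[\gamma\zeta],[G(\zeta)]\rangle=\gamma_n\mathcal B(\zeta_n,\zeta_m)+\gamma_m\mathcal B(\zeta_m,\zeta_n)+\tfrac12[\gamma]\,[\|\zeta\|_Y^2].$$

The last term is $o(\Sigma)$. Indeed, $|[\gamma]|\lesssim(\gamma_n+\gamma_m)d$ by (P1), and $[\|\zeta\|_Y^2]=o(d)$ by Lemma 4.1(a) and (14).

Let $\hat\zeta_n$ be obtained from $\zeta_n$ by replacing $U(t)$ with $U(s)$. This does not change the norm. Hence (P4) gives

$$\mathcal B(\zeta_n,\zeta_m)=\mathcal B(\hat\zeta_n,\zeta_m)+R_nS_ma^2(1-\langle U(s),U(t)\rangle)\gtrsim d^2.$$

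The same argument applies to $\mathcal B(\zeta_m,\zeta_n)$. Together with (13) and (15), this yields

$$\langle[b],[G(\zeta)]\rangle\gtrsim\Sigma,\qquad \langle b_n,G(\zeta_n)\rangle=\gamma_n\|\zeta_n\|_Y^2+S_n^2E_n\gtrsim\gamma_n. \tag{16}$$

Finally, $|\zeta_n'-\zeta_n|=\lambda|b_n-b_{n-1}|\lesssim v_n^2c_n^{-3}$. Recall that $G$ is Lipschitz, $v\lesssim d$ and $v=c^{100}$. So passing to primed points changes the first pairing in (16) by $O(v^2c^{-6}d^2)=o(\Sigma)$, and the second by $o(\gamma_n)$. Likewise, $|[b]|^2=o(\Sigma)$ and $|b_n|^2=o(\gamma_n)$. This proves (11) for large $j_0$. $\square$

**Proof of Theorem 3.2** Let $C_0$ bound the norms of the maps $T_k:(\Pi\oplus\ell_2^k,|\cdot|)\to E^*$. Apply Proposition 6.1 with $M=C_0^2/L$, and fix $j_0$. The resulting sequence does not depend on $N$.

Given $N$, an orthogonal transformation of $\ell_2$ places $\zeta_{-N-1},\dots,\zeta_0$ in $Y_N=\Pi\oplus\ell_2^{N+2}$ and preserves (11). Restrict the maps $T_k$ to $Y_N$. By Lemmas 4.1(b) and 2.3(c), $T_k^*J^{-1}T_k$ converges pointwise to the gradient of $\frac12\|\cdot\|_Y^2$ on $Y_N$.

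We need only finitely many of the strict inequalities (11). They therefore remain true with $G$ replaced by $\tilde G=T^*J^{-1}T$, where $T=T_k$ and $k$ is large. We may also require

$$\|T\zeta_{-N}\|\le2,\qquad \|Tb_0\|\ge\tfrac12\|b_0\|_Y.$$

The assignments

$$0\mapsto0,\qquad \tilde G(\zeta_n)\mapsto b_n\ \ (-N\le n\le0),\qquad \tilde G(\zeta_n')\mapsto b_n\ \ (-N<n\le0)$$

thus define an $M$-cocoercive map. Extend it by Lemma 2.2 to $B:Y_N\to Y_N$, and put $A=TBT^*$. Then $A0=0$ and

$$\langle x-y,Ax-Ay\rangle\ge M|BT^*x-BT^*y|^2\ge L^{-1}\|Ax-Ay\|^2.$$

Set $x_n=J^{-1}T\zeta_{n-N}$ for $0\le n\le N$. Set $y_{-1}=x_0$ and $y_n=J^{-1}T\zeta'_{n+1-N}$ for $0\le n<N$. Then

$$Ax_n=Ay_{n-1}=Tb_{n-N}.$$

The definitions of $b_n$ and $\zeta_n'$ now give exactly the two steps of Algorithm 3.1. Moreover, $\|x_0\|\le2$ and $\|Ax_N\|\ge\frac12\|b_0\|_Y$.

Replace $A$ by $x\mapsto\frac12A(2x)$ and halve all the iterates. The theorem follows with $\varepsilon=\frac14\|b_0\|_Y$. $\square$

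**Remark 6.1** If $Y$ embeds isometrically into $E^*$, Lemma 2.2 applies to the whole sequence at once. One operator, no longer required to have finite rank, then works for all $N$, and only the starting point changes. For $1<p<2$ and $q=p/(p-1)$, this covers $E=\ell_p^2\oplus_2\ell_2$, with $Y=E^*$. It also covers $E=L^p[0,1]$, with $Y=\ell_q^2\oplus_q\ell_2$.

## 7 Conclusions and open questions

Among 2-uniformly convex and uniformly smooth spaces, Popov's method with an admissible constant stepsize has a uniform last-iterate rate for monotone Lipschitz equations precisely in the Hilbert spaces and the finite dimensional spaces. In all the others, including the infinite dimensional spaces $\ell_p$, $L^p$ and $W^{m,p}$ with $1<p<2$, a uniform guarantee requires selecting among the iterates, changing the method, or assuming more about the problem.

Our operators are nonlinear, and we do not know whether linear operators can give the same lower bound in every such space. The sampling argument of Sect. 6 also uses the constancy of the stepsize. The classification for general variable stepsizes is not settled here.

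## References

1. Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P.: The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043 (2022)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **63**, 123–145 (1994)
3. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. *Israel J. Math.* **29**, 329–345 (1978)
4. Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., Zheng, W.: Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631 (2024)
5. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
6. Colliander, J., Keel, M., Staffilani, G., Takaoka, H., Tao, T.: Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation. *Invent. Math.* **181**, 39–113 (2010)
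7. Genel, A., Lindenstrauss, J.: An example concerning fixed points. *Israel J. Math.* **22**, 81–86 (1975)
8. Golowich, N., Pattathil, S., Daskalakis, C.: Tight last-iterate convergence rates for no-regret learning in multi-player games. arXiv:2010.13724 (2020)
9. Gorbunov, E., Taylor, A., Gidel, G.: Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *Adv. Neural Inf. Process. Syst.* **35** (2022)
10. Hieu, D.V., Muu, L.D., Quy, P.K., Duong, H.N.: New extragradient methods for solving equilibrium problems in Banach spaces. *Banach J. Math. Anal.* **15**, 8 (2021)
11. Hoeffding, W.: Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **58**, 13–30 (1963)
12. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22**, 77–108 (1934)
13. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12**, 747–756 (1976)
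14. Lazarsfeld, J., Barakat, A., Piliouras, G., Varvitsiotis, A., Wibisono, A.: When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. arXiv:2605.13242 (2026)
15. Manley, J.M., Rowe, H.E.: Some general properties of nonlinear elements. Part I. General energy relations. *Proc. IRE* **44**, 904–913 (1956)
16. Milman, V.D., Schechtman, G.: *Asymptotic Theory of Finite Dimensional Normed Spaces*. Lecture Notes in Mathematics, vol. 1200. Springer, Berlin (1986)
17. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **15**, 229–251 (2004)
18. Orabona, F.: Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773 (2026)
19. Popov, L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* **28**, 845–848 (1980)
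20. Rockafellar, R.T.: *Convex Analysis*. Princeton University Press, Princeton (1970)
21. Tao, T.: Finite time blowup for an averaged three-dimensional Navier–Stokes equation. *J. Am. Math. Soc.* **29**, 601–674 (2016)
22. Xu, H.K.: Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16**, 1127–1138 (1991)
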